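\documentclass[aps,prl,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\md}{\mathfrak{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hup}{\tilde H^{\uparrow}_{\beta}}

\begin{document}

\title{Universal Max-Information Bound without Nested Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of Gour's universal upper bound on the smoothed max mutual information of a finite-dimensional bipartite state, in terms of R\'enyi entropies of orders $0<\alpha<1<\beta$. The smoothed state is given by one explicit formula, which places it between two multiples of a product operator. Its distance from the original state follows from the Pythagorean theorem. No earlier result on smoothed entropies is used. The proof covers every error $\eps\in(0,1)$, gives a smaller correction term, and applies to both the trace distance and the purified distance.
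\end{abstract}

\maketitle

\noindent\textbf{Introduction:}
In single-shot quantum information theory~\cite{Renner}, the cost of a task is usually described by a smoothed entropic quantity. For state splitting and channel simulation this quantity is the smoothed max mutual information~\cite{BCR}. To pass from one copy to many, one wants to bound it by R\'enyi entropies, with a correction that depends on neither the state nor the dimension.

Gour proved such a \emph{universal} bound in Theorem~2 of~\cite{Gour25} and applied it to the reverse quantum Shannon theorem. That theorem is the subject of this paper. (The convex split identity of~\cite{Gour25} is a separate result, obtained there by expanding a square, and we do not revisit it.) The difficulty is that the max mutual information compares a state with its own marginal, so smoothing moves both arguments of the divergence.

The proof in~\cite{Gour25}, which is the only one we know of, develops an argument of Berta, Christandl, and Renner~\cite[Lemma~B.15]{BCR}; see also~\cite{CBR}. It smooths the conditional min-entropy, smooths the R\'enyi entropy of the resulting marginal, and builds a measurement from the two ordered spectra. It then invokes a bound of Regula, Lami, and Datta~\cite{RLD} on the smoothed max relative entropy.

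We replace all of these steps, including the imported bound, with two ingredients:
\begin{enumerate}
\item A \emph{two-sided clipping lemma}, which constructs the smoothed state directly.
\item Two standard \emph{tail bounds} of Markov type, which fix the two clipping levels.
\end{enumerate}
The simplification comes from enforcing a lower bound on the smoothed state itself. A lower bound on its marginal then follows from a partial trace, so the spectrum of that marginal never has to be examined. The Appendix contains complete proofs, including those of the tail bounds.\\

\noindent\textbf{Notations:}
All Hilbert spaces are finite dimensional, and logarithms are in base two. We write $\md(A)$ for the density operators on $A$, $X^*$ for the adjoint of $X$, and $\|X\|_p$ for its Schatten norm. For Hermitian $X$, the operators $X_+$ and $\min\{X,t\}$ are obtained by applying $\max\{x,0\}$ and $\min\{x,t\}$ to the eigenvalues. Negative powers are taken on the support. The trace distance between two states is $\frac12\|\rho-\sigma\|_1$, and their purified distance is $\big(1-\|\sqrt\rho\sqrt\sigma\|_1^2\big)^{1/2}$.\\

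\noindent\textbf{Divergences and Entropies:}
For a state $\rho$, an operator $S\geq0$, and $\beta>1$, the sandwiched R\'enyi relative entropy~\cite{MDS,WWY} is $D_\beta(\rho\|S)\coloneqq\frac1{\beta-1}\log Q_\beta(\rho\|S)$. Here
\begin{equation}
Q_\beta(\rho\|S)\coloneqq\Tr\Big(S^{\frac{1-\beta}{2\beta}}\rho\,S^{\frac{1-\beta}{2\beta}}\Big)^\beta
\end{equation}
if the support of $S$ contains that of $\rho$, and $Q_\beta\coloneqq\infty$ otherwise. For $\rho\in\md(AB)$ and $\alpha\in(0,1)$ we set
\begin{align}
H_\alpha(A)_\rho&\coloneqq\frac1{1-\alpha}\log\Tr\big(\rho^A\big)^\alpha,\\
\Hup(A|B)_\rho&\coloneqq-\inf_{\sigma\in\md(B)}D_\beta\big(\rho^{AB}\big\|I^A\otimes\sigma^B\big).
\end{align}
The max mutual information $I_{\max}(A:B)_\rho$ is the least value of $\log\kappa$ such that
\begin{equation}\label{imax}
\rho^{AB}\leq\kappa\,\rho^A\otimes\sigma^B\quad\text{for some }\sigma\in\md(B).
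\end{equation}
As in~\cite{Gour25}, its smoothed version is
\begin{equation}\label{smooth}
I_{\max}^\eps(A:B)_\rho\coloneqq\min_{\tilde\rho}I_{\max}(A:B)_{\tilde\rho}\,,
\end{equation}
where $\tilde\rho$ ranges over the normalized states within trace distance $\eps$ of $\rho$.\\

\noindent\textbf{Two-Sided Clipping Lemma:}
Suppose that an operator $\omega^{AB}$ satisfies
\begin{equation}\label{sandwich}
t\,\Pi^A\otimes\sigma^B\leq\omega^{AB}\leq\lambda\,\Pi^A\otimes\sigma^B
\end{equation}
for a projection $\Pi$, a state $\sigma$, and $t,\lambda>0$. Tracing out $B$ in the first inequality gives $t\Pi^A\leq\omega^A$. Inserting this in the second gives
\begin{equation}\label{ratio}
\omega^{AB}\leq\frac\lambda t\,\omega^A\otimes\sigma^B.
\end{equation}
Both sides are linear in $\omega$, so normalizing $\omega$ costs nothing. It therefore suffices to approximate $\rho$ by an operator satisfying~\eqref{sandwich}.

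For a probability distribution $p(a,b)$ this is easy. Delete the letters $a$ with $p(a)\leq t$, and clip each remaining entry to the interval $[t\sigma(b),\lambda\sigma(b)]$. Lowering entries removes mass at most $\sum_{a,b}(p(a,b)-\lambda\sigma(b))_+$. Deleting or raising entries changes the mass of a letter $a$ by at most $\min\{p(a),t\}$. The same two quantities control the quantum case.

\begin{lemma}[Two-sided clipping]\label{clip}
Let $\rho\in\md(AB)$, $\sigma\in\md(B)$, $t,\lambda>0$, and $\eps\in(0,1)$. If
\begin{equation}\label{hyp}
\Tr\big(\rho^{AB}-\lambda I^A\otimes\sigma^B\big)_++\Tr\min\{\rho^A,t\}\leq\eps^2,
\end{equation}
then $I_{\max}^\eps(A:B)_\rho\leq\log(\lambda/t)$. This also holds if the purified distance is used in~\eqref{smooth}.
\end{lemma}

\noindent{\it Remark.}
The smoothed state is the normalization of
\begin{equation}
\omega=\Big(1-\frac t\lambda\Big)\Pi K\rho K^*\Pi+t\,\Pi\otimes\sigma,
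\end{equation}
where $\Pi$ projects onto the eigenvalues of $\rho^A$ above $t$, and $K=T\big(T+(\rho-T)_+\big)^{-1}$ with $T=\lambda I\otimes\sigma$.

Each part of this construction has a precedent. Filtering a state by means of $\rho\leq T+(\rho-T)_+$ goes back to Datta and Renner~\cite{DR} and was sharpened in~\cite{RLD}, in both cases with filters other than $K$. Small eigenvalues of a marginal are discarded in~\cite{BCR,Gour25}. Anshu, Berta, Jain, and Tomamichel~\cite{ABJT} add a product operator to restore a marginal. Two-sided clipping is the optimal smoothing for classical divergences; see~\cite{Gour26} and the references there. Our contribution is to combine these ideas through~\eqref{sandwich}, in such a way that the errors are orthogonal.\\

\noindent\textbf{Universal Bounds:}
Each term in~\eqref{hyp} is controlled by one R\'enyi quantity. The following estimates are well known, and sharper forms of the second appear in~\cite{RLD,Gour26}.

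\begin{lemma}[Tail bounds]\label{tails}
For a state $\rho$, an operator $S\geq0$, numbers $t,\lambda>0$, and $0<\alpha<1<\beta$,
\begin{align}
\Tr\min\{\rho,t\}&\leq t^{1-\alpha}\Tr\rho^\alpha,\\
\Tr(\rho-\lambda S)_+&\leq\lambda^{1-\beta}Q_\beta(\rho\|S).
\end{align}
\end{lemma}

Choosing $t$ and $\lambda$ so that each term in~\eqref{hyp} is at most $\eps^2/2$ leads to the correction
\begin{equation}\label{g}
g_{\alpha,\beta}(\eps)\coloneqq\Big(\frac1{\beta-1}+\frac1{1-\alpha}\Big)\log\frac2{\eps^2}\,.
\end{equation}

\begin{theorem}\label{main}
For all $\rho\in\md(AB)$, $\eps,\alpha\in(0,1)$, and $\beta>1$,
\begin{equation}\label{bound}
I_{\max}^\eps(A:B)_\rho\leq H_\alpha(A)_\rho-\Hup(A|B)_\rho+g_{\alpha,\beta}(\eps).
\end{equation}
This also holds if the purified distance is used in~\eqref{smooth}.
\end{theorem}

\noindent{\it Remark.}
Theorem~2 of~\cite{Gour25} is~\eqref{bound}, for the trace distance, with $g_{\alpha,\beta}$ replaced by
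\begin{equation}
f_{\alpha,\beta}(\eps)=\Big(\frac2{\beta-1}+\frac1{1-\alpha}\Big)\log\frac1{c\eps^2}\,,
\end{equation}
where $c=2-\sqrt3$. Since $1/c=2+\sqrt3>2$, we have $g_{\alpha,\beta}(\eps)<f_{\alpha,\beta}(\eps)$ for all admissible parameters. Theorem~\ref{main} therefore implies that result in full.\\

\noindent\textbf{Application - Many Copies:}
Apply Theorem~\ref{main} to $\rho^{\otimes n}$, and restrict the infimum in $\Hup$ to states $\sigma^{\otimes n}$. As $H_\alpha$ and $D_\beta$ are additive, for every $\eps_n\in(0,1)$ we obtain
\begin{multline}
\frac1nI_{\max}^{\eps_n}(A^n:B^n)_{\rho^{\otimes n}}\\
\leq H_\alpha(A)_\rho-\Hup(A|B)_\rho+\frac1ng_{\alpha,\beta}(\eps_n).
\end{multline}
If $\alpha,\beta$ are fixed and $1/\eps_n$ grows at most polynomially, the last term is $O(\log(n)/n)$, uniformly in $\rho$. This is the form in which the universal bound enters the channel simulation result of~\cite[Theorem~3]{Gour25}.\\

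\noindent\textbf{Conclusions:}
The universal bound follows from clipping a state at two levels. The conditional R\'enyi entropy sets the upper level $\lambda$, the R\'enyi entropy of the marginal sets the lower level $t$, and the max mutual information of the clipped state is at most $\log(\lambda/t)$. This also halves the coefficient of $1/(\beta-1)$ in the correction term. We do not claim that the new correction is optimal.

\onecolumngrid
\appendix
\section*{\Large Appendix}

\section{Preliminaries}

We recall two elementary facts.\\

\noindent{\it An operator inequality:}
If $0\leq N\leq M$, then
\begin{equation}\label{square}
NM^{-1}N\leq N.
\end{equation}
Indeed, $C\coloneqq M^{-1/2}NM^{-1/2}$ lies between $0$ and $I$, so $C^2\leq C$. Multiplying by $M^{1/2}$ on both sides gives~\eqref{square}, because the support of $M$ contains that of $N$.\\

\noindent{\it Distance between purifications:}
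Let $U$ and $V\neq0$ be matrices of the same shape, with $\|U\|_2=1$. Then, for both the trace distance and the purified distance,
\begin{equation}\label{dist}
\operatorname{dist}\Big(UU^*,\frac{VV^*}{\Tr[VV^*]}\Big)\leq\|U-V\|_2\,.
\end{equation}
To see this, regard the column index as a reference system. Then $U$ and $V/\|V\|_2$ become unit vectors $u$ and $v$ that purify the two states. Between these pure states both distances equal $\sqrt{1-|\langle u|v\rangle|^2}$. This is the Euclidean distance from $u$ to the line $\mathbb Cv$, and that line contains $V$. Neither distance increases when the reference is traced out.

\section{Two-Sided Clipping Lemma: Proof and Comments}

\noindent\textbf{Lemma.}
{\it Let $\rho\in\md(AB)$, $\sigma\in\md(B)$, $t,\lambda>0$, and $\eps\in(0,1)$ satisfy~\eqref{hyp}. Then $I_{\max}^\eps(A:B)_\rho\leq\log(\lambda/t)$, for smoothing in either the trace distance or the purified distance.}

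\begin{proof}
Put $T\coloneqq\lambda I^A\otimes\sigma^B$, $\Delta\coloneqq(\rho-T)_+$, and $M\coloneqq T+\Delta$, so that $\rho\leq M$. Let $\Pi$ be the spectral projection of $\rho^A$ for the eigenvalues above $t$, and let $r$ be its rank. We also write $\Pi$ for $\Pi^A\otimes I^B$. The hypothesis reads
\begin{equation}\label{budget}
\Tr[(I-\Pi)\rho]+\Tr\Delta+t\,r\leq\eps^2.
\end{equation}
From $\rho\leq M$ we have $\Tr[\Pi\rho]\leq\lambda r+\Tr\Delta$. Adding this to~\eqref{budget} gives $1\leq\eps^2+(\lambda-t)r$. Hence $t<\lambda$ and $\Pi\neq0$.

\smallskip
\noindent{\it Clipping from above:}
The support of $M$ contains that of $\rho$, so
\begin{equation}\label{split}
\sqrt\rho=X+Y,\qquad\text{where}\quad X\coloneqq TM^{-1}\sqrt\rho\,,\quad Y\coloneqq\Delta M^{-1}\sqrt\rho\,.
\end{equation}
By $\rho\leq M$ and~\eqref{square},
\begin{equation}\label{XY}
XX^*\leq TM^{-1}T\leq T\qquad\text{and}\qquad YY^*\leq\Delta M^{-1}\Delta\leq\Delta.
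\end{equation}

\smallskip
\noindent{\it Clipping from below:}
Define
\begin{equation}
W\coloneqq\frac t\lambda\,\Pi(T-XX^*)\Pi\,,\qquad
\omega\coloneqq\Pi XX^*\Pi+W=\Big(1-\frac t\lambda\Big)\Pi XX^*\Pi+t\,\Pi^A\otimes\sigma^B.
\end{equation}
By~\eqref{XY} we have $0\leq\Pi XX^*\Pi\leq\lambda\,\Pi^A\otimes\sigma^B$. It follows that $W\geq0$, that $\Tr W\leq t\,r$, and that
\begin{equation}
t\,\Pi^A\otimes\sigma^B\leq\omega\leq\lambda\,\Pi^A\otimes\sigma^B.
\end{equation}
Thus $\omega\neq0$, and by~\eqref{ratio} the state $\tilde\rho\coloneqq\omega/\Tr\omega$ satisfies $I_{\max}(A:B)_{\tilde\rho}\leq\log(\lambda/t)$.

\smallskip
\noindent{\it The error:}
The block rows $U\coloneqq\big(\sqrt\rho\,,\;0\big)$ and $V\coloneqq\big(\Pi X\,,\;\sqrt W\big)$ satisfy $UU^*=\rho$ and $VV^*=\omega$. By~\eqref{split}, $\sqrt\rho-\Pi X=(I-\Pi)\sqrt\rho+\Pi Y$, and these two summands have orthogonal ranges. The Pythagorean theorem, followed by~\eqref{XY} and~\eqref{budget}, gives
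\begin{equation}
\|U-V\|_2^2=\big\|(I-\Pi)\sqrt\rho\big\|_2^2+\|\Pi Y\|_2^2+\Tr W
\leq\Tr[(I-\Pi)\rho]+\Tr\Delta+t\,r\leq\eps^2.
\end{equation}
By~\eqref{dist}, $\tilde\rho$ lies within $\eps$ of $\rho$ in both distances.
\end{proof}

\noindent{\it Comparison with the Datta--Renner lemma:}
Equations~\eqref{split} and~\eqref{XY} are an explicit instance of a classical factorization argument~\cite{Douglas,FW}. Here they replace the smoothing lemmas of~\cite{DR,RLD}. They control the error $Y$ as a vector, so it combines with the other two errors by orthogonality, and no gentle measurement estimate is needed. The filter $TM^{-1}$ need not be a contraction, but this does not matter, since~\eqref{ratio} and~\eqref{dist} hold whatever the trace of $\omega$.

\section{Universal Upper Bound: Proofs}

\subsubsection*{Proof of Lemma~\ref{tails}}

\noindent\textbf{Lemma.}
{\it For a state $\rho$, an operator $S\geq0$, numbers $t,\lambda>0$, and $0<\alpha<1<\beta$,
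\begin{equation}
\Tr\min\{\rho,t\}\leq t^{1-\alpha}\Tr\rho^\alpha\qquad\text{and}\qquad\Tr(\rho-\lambda S)_+\leq\lambda^{1-\beta}Q_\beta(\rho\|S).
\end{equation}}

\begin{proof}
The first bound is $\min\{x,t\}\leq x^\alpha t^{1-\alpha}$, summed over the eigenvalues of $\rho$.

For the second, we may assume that $Q\coloneqq Q_\beta(\rho\|S)$ is finite. Let $E$ project onto the support of $(\rho-\lambda S)_+$, and put $p\coloneqq\Tr[E\rho]$ and $q\coloneqq\Tr[ES]$. Then $0\leq\Tr(\rho-\lambda S)_+=p-\lambda q\leq p$. It suffices to show that
\begin{equation}\label{binary}
p^\beta\leq Q\,q^{\beta-1},
\end{equation}
since substituting $q\leq p/\lambda$ then gives $p\leq\lambda^{1-\beta}Q$.

Inequality~\eqref{binary} follows from data processing, but a direct proof is short. Put $\gamma\coloneqq\beta/(\beta-1)$. By H\"older's inequality,
\begin{equation}
p=\Tr\Big[\big(S^{-\frac1{2\gamma}}\rho S^{-\frac1{2\gamma}}\big)\big(S^{\frac1{2\gamma}}ES^{\frac1{2\gamma}}\big)\Big]
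\leq Q^{\frac1\beta}\big\|S^{\frac1{2\gamma}}ES^{\frac1{2\gamma}}\big\|_\gamma
=Q^{\frac1\beta}\big\|ES^{\frac1\gamma}E\big\|_\gamma\,,
\end{equation}
where the last step uses $\|LL^*\|_\gamma=\|L^*L\|_\gamma$. Let $\{e_j\}$ be an orthonormal basis of the range of $E$ that diagonalizes $ES^{1/\gamma}E$. Convexity of the scalar function $x^\gamma$ gives
\begin{equation}
\big\|ES^{\frac1\gamma}E\big\|_\gamma^\gamma=\sum_j\langle e_j|S^{\frac1\gamma}|e_j\rangle^\gamma\leq\sum_j\langle e_j|S|e_j\rangle=q.
\end{equation}
Hence $p\leq Q^{1/\beta}q^{1/\gamma}$, which is~\eqref{binary}.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{main}}

\noindent\textbf{Theorem.}
{\it Let $\rho\in\md(AB)$, $\eps,\alpha\in(0,1)$, and $\beta>1$. For smoothing in either the trace distance or the purified distance,
\begin{equation}
I_{\max}^\eps(A:B)_\rho\leq H_\alpha(A)_\rho-\Hup(A|B)_\rho+\Big(\frac1{\beta-1}+\frac1{1-\alpha}\Big)\log\frac2{\eps^2}\,.
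\end{equation}}

\begin{proof}
Take any $\sigma\in\md(B)$ for which $D_\beta(\rho^{AB}\|I^A\otimes\sigma^B)$ is finite, and define $\lambda$ and $t$ by
\begin{equation}
\log\lambda=D_\beta\big(\rho^{AB}\big\|I^A\otimes\sigma^B\big)+\frac1{\beta-1}\log\frac2{\eps^2}\,,\qquad
\log\frac1t=H_\alpha(A)_\rho+\frac1{1-\alpha}\log\frac2{\eps^2}\,.
\end{equation}
By Lemma~\ref{tails}, each of the two terms in~\eqref{hyp} is at most $\eps^2/2$. Lemma~\ref{clip} then gives
\begin{equation}
I_{\max}^\eps(A:B)_\rho\leq\log\frac\lambda t=H_\alpha(A)_\rho+D_\beta\big(\rho^{AB}\big\|I^A\otimes\sigma^B\big)+g_{\alpha,\beta}(\eps).
\end{equation}
Taking the infimum over $\sigma$ proves the theorem.
\end{proof}

\end{document}
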